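\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{properties}[theorem]{Properties}

\newcommand{\til}{\mathord{\sim}}
\newcommand{\ex}[1]{\Theta^{\oplus}_{#1}}
\newcommand{\post}[1]{\ensuremath{(\Theta^{\oplus}\mathrm{#1})}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\CPL}{\textbf{CPL}}
\newcommand{\RC}{\textbf{RCbr}}
\newcommand{\AGM}{\textbf{AGM}}
\newcommand{\EXP}{\textup{EXPTIME}}

\title{Lower Bounds for AGM-like Abductive Expansion with Independent Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliano \cite{Eliano} recently extended Pagnucco's abductive expansion to the paraconsistent logic \RC{} and required the expanded belief set to contain an explanatory hypothesis. That requirement can be met by a mere weakening of the fact to be explained. This paper determines the price of a natural improvement: whenever a conjunction of atoms has a hypothesis sharing no atom with it, the expansion must contain such a hypothesis. I prove three lower bounds for operations that meet this demand together with the basic and supplementary postulates. They hold in classical logic and in \RC{}, for acyclic networks of implications between atoms in which some root causes exclude each other. First, a network of five sentences admits no such operation. Second, existence is \EXP-complete for finite networks, and on a family where operations exist and hypotheses can be found in polynomial time, \emph{every} choice of operations is \EXP-hard to evaluate. Third, a decidable infinite network admits operations, but no hyperarithmetical one. Writing the exclusions with paraconsistent negation restores existence for finite networks, but can force the agent to accept all the rival causes and their negations.
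\end{abstract}

\section{Introduction}

For Peirce, a hypothesis differs in kind from what has been observed (CP 2.640) \cite{Peirce}. A formal theory of abduction should therefore prevent a fact from serving as its own explanation. It should also select among hypotheses, and do so coherently from one fact to another. Pagnucco \cite{Pagnucco} expressed the second demand through \AGM-style postulates. Two of them, the \emph{supplementary} postulates, reflect the idea that a single preference order governs all selections. Eliano \cite{Eliano} carries these postulates over to \RC{} and addresses the first demand by excluding hypotheses that entail the fact on their own.

This excludes total self-explanation only. If $\alpha$ is a hypothesis for $\varphi$, then so is $\alpha\lor\varphi$ \cite[Lemma 5.7]{Eliano}. An agent who adds $\varphi$ and conjectures nothing thus counts as having explained it. Eliano regards a stronger notion of explanatory relevance, in the spirit of Hempel and Oppenheim \cite{HO}, as desirable. I ask whether the operation can be improved so as to meet both of the following criteria:

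\begin{description}
\item (i) \emph{Coherent selection}: the basic and supplementary postulates hold;
\item (ii) \emph{Independent explanation}: if an observed conjunction of atoms can be explained without mentioning any of those atoms, then the agent explains it in this way.
\end{description}

Criterion (ii) leaves the choice of hypothesis free and asks for nothing when none is available. Each criterion is easy to meet separately. To see how they conflict, suppose that a frost bursts a pipe, which floods the cellar, and that a heat wave causes a power cut, which spoils the food. Frost and heat wave exclude each other. An agent who observes a burst pipe and spoiled food must conjecture a frost and a power cut. One who observes a power cut and a flooded cellar must conjecture a heat wave and a burst pipe. Each comes to believe what the other observed. Coherent selection then requires them to hold the same beliefs, yet they disagree about the weather (Theorem \ref{five}).

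The conflict arises because a hypothesis can commit the agent to a second explainable fact without explaining it. The best explanation of that second fact must then be strictly preferred. I show that these forced preferences can simulate derivations, with the following consequences.

\begin{description}
\item (a) For finite bases written with classical connectives, an exact criterion tells when (i) and (ii) are compatible (Theorem \ref{criterion}). Deciding it is \EXP-complete. Moreover, there is a family of bases on which they are compatible, but a single answer of any operation meeting them decides an \EXP-complete problem (Theorem \ref{exp}).
\item (b) There is a decidable infinite base on which (i) and (ii) are compatible, but no operation meeting them is computable, or even hyperarithmetical (Theorem \ref{hyp}). Such bases are within the scope of \cite{Eliano}, which drops Pagnucco's assumption of a finite language.
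\end{description}

The hard bases have the same form as the example: implications between atoms, in chains of length at most two, and exclusions between root causes. Theorem \ref{soft} and Corollary \ref{cautious} describe what changes when the exclusions are paraconsistent.

Closest in aim are the works of Lobo and Uzc\'ategui \cite{LU96,LU97} and of Pino P\'erez and Uzc\'ategui \cite{PU}, which relate abduction to postulates for belief change and non-monotonic inference. Bayerkuhnlein, \"Oz\c{c}ep and Wolter \cite{BOW} give representation theorems for abductive base change over a space of hypotheses. My question is whether \emph{any} selection of hypotheses satisfies the postulates, and what the cheapest one costs.

The related complexity bounds that I know of lie within the polynomial hierarchy. Explaining one fact is $\Sigma^p_2$-complete \cite{EG}. Yang's problems of choosing Horn explanations uniformly across contexts reach $\Pi^p_3$ and $\Sigma^p_4$ \cite{Yang}. Deciding whether an order fits a given history of revisions is coNP-complete in most cases studied by Liberatore \cite{Lib}. Result (a) instead gives an unconditional superpolynomial bound. On the side of computability, Klumpp and Ribeiro \cite{KR} show that \emph{some} rational contractions in non-finitary logics are uncomputable. In (b), \emph{all} admissible operations are.

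\section{A Taxonomy for Independent Abduction}

Following Aliseda \cite{Aliseda} and Eliano, I describe the abductive process by three components. Let $\mathbb{L}\in\{\CPL,\RC\}$, where \CPL{} is classical propositional logic, over a countably infinite set of atoms. The symbols $\vdash$ and $Cn$ refer to $\mathbb{L}$, and $\til$ is classical negation. Let $\Theta=Cn(\Theta)$ be a belief set.

\medskip\noindent\textbf{\textit{(i) Triggers.}} A sentence $\varphi$ is \emph{appropriate} if $\varphi\notin\Theta$ and $\til\varphi\notin\Theta$. Expansion is defined for all appropriate sentences, but the new demand will concern only conjunctions of atoms.

\medskip\noindent\textbf{\textit{(ii) Adequate explanatory inference.}} Eliano's set of hypotheses is
\[H(\Theta,\varphi)=\{\alpha:\ \Theta,\alpha\vdash\varphi,\quad \Theta,\alpha\nvdash\bot,\quad \alpha\nvdash\varphi\}.\]

\begin{definition}[Independent hypothesis]
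$H^*(\Theta,\varphi)$ is the set of those $\alpha\in H(\Theta,\varphi)$ that share no atom with $\varphi$.
\end{definition}

For a sentence sharing no atom with a conjunction of atoms $\varphi$, the condition $\alpha\nvdash\varphi$ follows from $\Theta,\alpha\nvdash\bot$, by substituting $\bot$ for the atoms of $\varphi$. Keeping the two vocabularies apart is a familiar convention in computational abduction \cite{Zan}. No syntactic form or minimality is imposed on $\alpha$.

\medskip\noindent\textbf{\textit{(iii) Outputs.}} The output is a belief set $\ex\varphi$. To \emph{compute} an operation is to decide, given an appropriate $\varphi$ and a sentence $\delta$, whether $\delta\in\ex\varphi$. No particular representation of preferences is assumed.

\section{The RCbr Paraconsistent Logic}

The logic \RC{} \cite{CFT} has the classical positive connectives, a paraconsistent negation $\neg$ and a consistency operator $\circ$. Falsum is defined as $\psi\land\neg\psi\land\circ\psi$, and $\til\varphi$ as $\varphi\to\bot$. A \emph{completion} of a set of sentences is a maximal non-trivial set including it. Only the following standard facts are needed (see \cite{CFT} and \cite[Section 3 and Appendix A]{Eliano}).

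\begin{properties}\label{logic}\mbox{}
\begin{description}
\item (i) Both logics are finitary, are closed under substitution and satisfy the deduction theorem.
\item (ii) Membership in a completion obeys the classical truth tables for $\land,\lor,\to,\til,\bot$. Every non-trivial belief set has completions and is their intersection.
\item (iii) Given a set $m$ of atoms, make exactly those atoms true, read $\neg$ classically and make every $\circ\psi$ true. The true sentences form a completion, denoted $\widehat m$.
\item (iv) In \RC{}, $\vdash\neg\bot$, and $p,\neg p\nvdash\bot$ for an atom $p$.
\end{description}
\end{properties}

Every statement below holds for both logics, unless its base uses $\neg$, in which case the logic is \RC{}.

\section{Preliminaries on bases and networks}\label{prelim}

From now on $\Theta=Cn(B)$, where the base $B$ is non-trivial and leaves infinitely many atoms unused. Let $V$ be the set of atoms occurring in $B$. The base is \emph{classical} if it is written with $\land,\lor,\to,\til$.

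\begin{definition}[Network]
A network is a base consisting of implications $p\to q$ and exclusions $\til(p\land q)$ between distinct atoms, subject to two conditions. There is no chain of three consecutive implications, and exclusions involve only sources, that is, atoms that are the consequent of no implication.

The soft network $B^\neg$ is obtained from a network $B$ by replacing each exclusion $\til(p\land q)$ with $p\to\neg q$ and $q\to\neg p$. It has the same sources as $B$. In both, $\cl(X)$ is the closure of a set $X$ of atoms under the implications $p\to q$.
\end{definition}

The \emph{trace} of a completion $w$ is $w\cap V$, and a \emph{model} is the trace of a completion of $\Theta$. For a classical base these are the usual truth-table models.

\begin{definition}[Observation and support]
An observation is a conjunction of distinct atoms of $V$, identified with a finite non-empty subset of $V$. An observation $\varphi$ is explainable if $\varphi\notin\Theta$ and $H^*(\Theta,\varphi)\neq\emptyset$. A model $m$ supports $\varphi$ if $\varphi\subseteq m$ and no set $m\setminus G$ with $\emptyset\neq G\subseteq\varphi$ is a model.
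\end{definition}

Explainable observations are appropriate. The next lemma reduces questions about arbitrary hypotheses, including those using $\neg$ and $\circ$, to questions about models.

\begin{lemma}[Support]\label{support}
Let $B$ be a finite classical base, a network or a soft network. Let $\varphi\notin\Theta$ be an observation and $w$ a completion of $\Theta$ with trace $m$.
\begin{description}
\item (i) The models of a soft network are all the sets $X\subseteq V$ with $\cl(X)=X$.
\item (ii) $w\cap H^*(\Theta,\varphi)\neq\emptyset$ if and only if $m$ supports $\varphi$. The hypothesis can be chosen to depend only on $m$ and $\varphi$.
\item (iii) In a network or soft network, $m$ supports $\varphi$ if and only if $\varphi\subseteq\cl(m\setminus\varphi)$. The hypothesis can then be a conjunction of atoms.
\end{description}
\end{lemma}

In a network or soft network, $\emptyset$ is a model, so no observation belongs to $\Theta$. By (iii), no explainable observation contains a source.

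\section{Explanatory abductive expansion - postulates}\label{postulates}

\begin{definition}\label{op}
An operation on $\Theta$ assigns a set $\ex\varphi$ to each appropriate $\varphi$ so that the following hold whenever the inputs displayed are appropriate:
\begin{description}
\item[\post1] $\ex\varphi$ is a belief set \hfill(closure)
\item[\post2] $\Theta\subseteq\ex\varphi$ \hfill(inclusion)
\item[\post3] $\varphi\in\ex\varphi$ \hfill(success)
\item[\post4] $\ex\varphi\nvdash\bot$ \hfill(non-triviality)
\item[\post5] If $\vdash\varphi\leftrightarrow\psi$, then $\ex\varphi=\ex\psi$ \hfill(extensionality)
\item[\post6] $\ex\varphi\subseteq Cn(\ex{\varphi\lor\psi}\cup\{\varphi\})$ \hfill(supplementary 1)
\item[\post7] If $\til\varphi\notin\ex{\varphi\lor\psi}$, then $\ex{\varphi\lor\psi}\subseteq\ex\varphi$ \hfill(supplementary 2)
\end{description}
The operation is explanatory if it also satisfies:
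\begin{description}
\item[\post E] $\ex\varphi\cap H^*(\Theta,\varphi)\neq\emptyset$ for every explainable observation $\varphi$.
\end{description}
\end{definition}

\begin{remark}
Success is stated in \cite{Eliano} as $\ex\varphi\cap H(\Theta,\varphi)\neq\emptyset$. Given \post1 and \post2, this is equivalent to \post3 whenever $H(\Theta,\varphi)\neq\emptyset$, because $\alpha\lor\varphi$ is a hypothesis whenever $\alpha$ is. I use \post3 because $H(\Theta,\varphi)$ can be empty for appropriate $\varphi$, contrary to \cite[Lemma 5.2]{Eliano}. Take $\Theta=Cn(\{p\})$ and $\varphi=p\to q$. If $p,\alpha\vdash\varphi$, then $\alpha\vdash\varphi$ by the deduction theorem.\footnote{To keep the original wording, add to $\Theta$ a decidable infinite set of atoms outside $V$, leaving infinitely many others unused. Then $r\to\varphi\in H(\Theta,\varphi)$ for any added atom $r$ absent from the appropriate sentence $\varphi$. The proofs below go through with the added atoms held true.}
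\end{remark}

Postulates \post1--\post5 and \post E can always be met together. For each explainable observation choose an independent hypothesis $\alpha$, and return $Cn(\Theta\cup\{\alpha\})$ on every equivalent input. On any other input $\varphi$, return $Cn(\Theta\cup\{\varphi\})$. All the difficulty therefore comes from the supplementary postulates.

Let $S(\varphi)$ be the non-empty set of completions of $\ex\varphi$.

\begin{lemma}\label{select}
Assume \post1--\post5, and let $\psi\vdash\chi$, with both sentences appropriate.
\begin{description}
\item (i) Under \post6, every member of $S(\chi)$ containing $\psi$ belongs to $S(\psi)$.
\item (ii) Under \post7, if some member of $S(\chi)$ contains $\psi$, then $S(\psi)\subseteq S(\chi)$.
\end{description}
\end{lemma}

The following is a form of Richter's congruence axiom \cite{Richter}. It needs a separate proof here, since a disjunction of appropriate sentences may belong to $\Theta$.

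\begin{lemma}[Cycles]\label{cycle}
Consider an operation and appropriate sentences $\varphi_1,\dots,\varphi_r$, with indices modulo $r$. If $w_j\in S(\varphi_j)$ and $\varphi_{j+1}\in w_j$ for all $j$, then $w_j\in S(\varphi_{j+1})$ for all $j$.
\end{lemma}

For $n\geq2$, consider the network of $n$ rival causal chains:
\[B_n=\{c_i\to x_i,\ x_i\to e_i: 1\leq i\leq n\}\cup\{\til(c_i\land c_j):1\leq i<j\leq n\}.\]
The example in the Introduction is $B_2$.

\begin{theorem}\label{five}
On $Cn(B_2)$, postulates \post1--\post5 and \post E are jointly incompatible with each of \post6 and \post7.
\end{theorem}

\subsection{Distinctions between classical and paraconsistent exclusions}

Paraconsistency removes this impossibility, but only by making the agent trace every explanation back to sources, however much those sources conflict.

\begin{theorem}\label{soft}
Let $B$ be a finite network and $\Theta=Cn(B^\neg)$.
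\begin{description}
\item (i) $\Theta$ has an explanatory operation.
\item (ii) For every explanatory operation, explainable observation $\varphi$ and $w\in S(\varphi)$, we have $\varphi\subseteq\cl(C)$, where $C$ is the set of sources in $w$.
\item (iii) If $B=B_n$ and $\varphi=x_1\land e_2\land\dots\land e_n$, then every explanatory operation has $c_i\land\neg c_i\in\ex\varphi$ for all $i\leq n$.
\end{description}
\end{theorem}

In (iii), the independent hypothesis $c_1\land x_2\land\dots\land x_n$ explains $\varphi$ without any contradiction. The $n$ contradictions are imposed by coherence with the expansions for other observations.

\section{Explanatory abductive expansion - construction}\label{construction}

A \emph{ranking} is a total preorder on the completions of $\Theta$ such that, for each appropriate $\varphi$, there are best completions among those containing $\varphi$. Taking their intersection as $\ex\varphi$ is a transitively relational \emph{partial meet} construction, as in \cite{Pagnucco,Eliano}. When a ranking is listed, earlier means better. The next lemma is standard.

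\begin{lemma}\label{rank}
Every ranking yields an operation.
\end{lemma}

For finite bases, a ranking can be sought greedily, by an elimination similar to the tolerance ordering of Pearl's System Z \cite{Pearl}.

\begin{theorem}[Existence criterion]\label{criterion}
For a finite classical base, the following are equivalent:
\begin{description}
\item (i) $\Theta$ has an explanatory operation.
\item (ii) Some ranking yields an explanatory operation.
\item (iii) For every non-empty set $X$ of explainable observations, some model includes a member of $X$ and supports every member of $X$ that it includes.
\end{description}
In exponential time one can decide these conditions and, when they hold, compute such a ranking as a list of traces.
\end{theorem}

The ingredients of Theorem \ref{five} are all needed.

\begin{corollary}\label{sharp}
A finite network has an explanatory operation if it has no exclusions, or if it has no two consecutive implications. Every finite network has an operation satisfying \post E for observations of one atom.
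\end{corollary}

\subsection{Networks that simulate derivations}

There will be six \emph{layers} $(i,b)\in\mathbb{Z}_3\times\{1,2\}$. The number $i$ is the \emph{level} of the layer.

\begin{definition}[Rule system]
A rule system consists of a countable alphabet $\Gamma$, a length $n\geq1$ and finitely many rules. A node is a pair $(\lambda,u)$ of a layer and a string $u\in\Gamma^n$. A rule $\rho$ has a head layer $\lambda_0=(i,b)$, an arity $d\in\{0,1,2\}$, premise layers $\lambda_j=(i+1,j)$ for $1\leq j\leq d$, and non-empty sets $R_1,\dots,R_n\subseteq\Gamma^{\{0,\dots,d\}}$.

An instance of $\rho$ is a choice of $t_k\in R_k$ for each position $k$. It determines the nodes $(\lambda_j,t_1(j)\cdots t_n(j))$. The node with $j=0$ is its head, and the others are its premises. Every node is required to be the head of some instance.

The derivable nodes form the least set that contains the head of an instance whenever it contains all its premises.
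\end{definition}

The network of a rule system has four kinds of atoms: \emph{causes} $c[\rho,k,t]$, for $t$ in the set $R_k$ of $\rho$; \emph{letters} $y[\lambda,k,a]$, for $a\in\Gamma$; six \emph{seals} $x_\lambda$; and six \emph{marks} $e_\lambda$. For a rule $\rho$ with layers $\lambda_0,\dots,\lambda_d$, its sentences are:
\begin{description}
\item[(N1)] $c[\rho,k,t]\to y[\lambda_j,k,t(j)]$, for $0\leq j\leq d$;
\item[(N2)] $c[\rho,k,t]\to x_{\lambda_0}$;
\item[(N3)] $c[\rho,k,t]\to e_\mu$, for each layer $\mu$ that is not a premise layer of $\rho$;
\item[(N4)] $x_\lambda\to e_\lambda$, for every layer $\lambda$;
\item[(N5)] $\til(c[\rho,k,t]\land c[\rho',k',t'])$, for distinct causes with $\rho\neq\rho'$ or $k=k'$.
\end{description}
Encoding choices by incompatible causes, as in (N5), is standard in abduction \cite{Byl}. The seals and marks are what link different observations. Let $E$ be the set of all marks. The \emph{key} of a node is the observation
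\[K(\lambda,u)=\{y[\lambda,k,u_k]:1\leq k\leq n\}\cup\{x_\lambda\}\cup E.\]
To explain a key, the agent must choose an instance. To account for all the marks, the agent must also assume the seals of its premise layers, called its \emph{premise seals}. This makes the keys of the premises true but unexplained.

For an instance $\iota$ of $\rho$, let $m_\iota$ be the closure of its $n$ causes $c[\rho,k,t_k]$ together with its premise seals. This is a model. It consists of those causes and the keys of the head and premises of $\iota$.

\begin{lemma}[Simulation]\label{sim}\mbox{}
\begin{description}
\item (i) $m_\iota$ supports every observation included in it that contains no cause and no premise seal of $\iota$. In particular, every key is explainable.
\item (ii) Every explainable observation satisfies the conditions in (i) for some $\iota$.
\item (iii) If an explainable $\varphi\subseteq m_\iota$ is not supported by $m_\iota$, then $\varphi\subseteq K(v')$ for some premise $v'$ of $\iota$.
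\item (iv) If a model $m$ supports $K(v)$, its causes are exactly those of an instance with head $v$. For each premise $v'$ of that instance, $m$ includes $K(v')$ but does not support it.
\end{description}
\end{lemma}

Given an explanatory operation, call an instance with head $v$ \emph{selected} if some member of $S(K(v))$ contains all its causes.

\begin{lemma}\label{descent}
Consider the network of a rule system.
\begin{description}
\item (i) Under any explanatory operation, each node is the head of a selected instance. The graph of arrows from heads to premises of selected instances has no cycle.
\item (ii) If $\Gamma$ is finite and every node is derivable, an explanatory operation exists.
\end{description}
\end{lemma}

\subsection{The lower bounds}

The two theorems below are the main results of the paper.

\begin{theorem}\label{exp}\mbox{}
\begin{description}
\item (i) Deciding whether a finite classical base has an explanatory operation is \EXP-complete. Hardness holds for networks.
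\item (ii) Let $A\in\EXP$. From a word $z$ one can compute, in polynomial time, a finite network $B_z$, an explainable observation $\varphi_z$ and an atom $p_z$ such that $Cn(B_z)$ has explanatory operations, and every one of them satisfies
\[p_z\in\ex{\varphi_z}\iff z\in A.\]
Nevertheless, given $z$ and any observation, one can find an independent hypothesis for it over $B_z$, or report that there is none, in polynomial time.
\end{description}
\end{theorem}

\begin{corollary}\label{time}
There is $\varepsilon>0$ such that no deterministic algorithm, given the base and the query as an input of size $N$, computes in time $2^{O(N^\varepsilon)}$ an explanatory operation for every finite network that has one.
\end{corollary}

One might try to escape Theorem \ref{soft} by explaining only what can be explained without contradiction. Call an operation on $Cn(B^\neg)$ \emph{cautious} if, for every observation $\varphi$ explainable over $B$, the set $\ex\varphi$ contains an independent hypothesis and has a completion containing no pair $p,\neg p$ with $p$ an atom.

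\begin{corollary}\label{cautious}
For a finite network $B$, the belief set $Cn(B^\neg)$ has a cautious operation if and only if $Cn(B)$ has an explanatory operation. Deciding this is \EXP-complete.
\end{corollary}

\begin{theorem}\label{hyp}
There is a decidable infinite network that has an explanatory operation given by a ranking, but has no hyperarithmetical explanatory operation. In \CPL{}, its belief set is decidable too. For decidable networks, given by indices, the existence of an explanatory operation is $\Sigma^1_1$-complete.
\end{theorem}

\section{Conclusion and Future Work}

The success postulate of \cite{Eliano} cannot be strengthened to independent explanation on all belief sets while either supplementary postulate is kept. For finite classical bases, Theorem \ref{criterion} identifies exactly where the strengthening is possible with both. Exponential time suffices to carry it out, and the task is \EXP-hard even when each observation is easy to explain on its own. For infinite networks it may be possible without being computable.

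Two questions remain open. The upper bound has been proved for classical bases, in either logic, but not for bases making arbitrary use of $\neg$ and $\circ$. I have also considered only one way of excluding partial self-explanation. It would be useful to know whether some weaker condition rules out hypotheses such as $\alpha\lor\varphi$ and still allows a tractable coherent selection.

\begin{appendices}

\section{Supplementary Materials}\label{tools}

Two classical results are used.

\begin{theorem}[Chandra, Kozen and Stockmeyer \cite{CKS}]\label{cks}
Every language in \EXP{} is decided by an alternating Turing machine using polynomial space.
\end{theorem}

As usual, the machine may be assumed to have one tape and to halt on every computation path. Each non-halting state has two possibly equal moves for each scanned symbol, and each move shifts the head by one cell.

\begin{theorem}[Kleene; see {\cite[Chapter 16]{Rogers}}]\label{kleene}
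For computable trees of finite sequences of natural numbers, having an infinite branch is $\Sigma^1_1$-complete. Some such tree has an infinite branch but no hyperarithmetical one.
\end{theorem}

\section{Sections \ref{prelim}, \ref{postulates} and \ref{construction} proofs}

\noindent\textbf{Lemma \ref{support}} (Support).
\begin{proof}
(i) Every model is closed under the implications. Conversely, let $X$ be closed. Substitute one atom $p$ for all atoms in $X$, and $\bot$ for those in $V\setminus X$. Every member of $B^\neg\cup X\cup\{\til q:q\in V\setminus X\}$ becomes a consequence of $\{p,\neg p\}$. By Properties \ref{logic}, the original set is non-trivial. Any completion of it has trace $X$.

(ii) and (iii). Let $\alpha\in w\cap H^*(\Theta,\varphi)$. Then $\varphi\subseteq m$. Suppose that $m\setminus G$ is a model, with $\emptyset\neq G\subseteq\varphi$, and let $\sigma$ substitute $\bot$ for the atoms of $G$. For each classical $\beta\in B$, we have $\sigma\beta\in w$, because $\beta$ is true in $m\setminus G$. A sentence $p\to\neg q$ of a soft network is either unchanged by $\sigma$ or becomes a theorem. Thus $\sigma B\subseteq w$. But $\sigma\alpha=\alpha$, so $\sigma B,\alpha\vdash\sigma\varphi\vdash\bot$, a contradiction. Hence $m$ supports $\varphi$.

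Conversely, suppose first that $B$ is finite and classical and that $m$ supports $\varphi$. Then $V\neq\varphi$, since otherwise $m$ would be the only model and $\varphi\in\Theta$. Let $\alpha$ be the conjunction of the literals $p$ or $\til p$ true in $m$, for $p\in V\setminus\varphi$. A completion of $\Theta\cup\{\alpha\}$ has trace $m\setminus G$ for some $G\subseteq\varphi$, and support forces $G=\emptyset$. So $\Theta,\alpha\vdash\varphi$, and $\alpha\in w\cap H^*(\Theta,\varphi)$.

In a network or soft network, $\cl(m\setminus\varphi)$ is the least model of the form $m\setminus G$ with $G\subseteq\varphi$. This gives the equivalence in (iii). When it holds, finitely many atoms of $m\setminus\varphi$ imply all of $\varphi$, and their conjunction is the required hypothesis.
\end{proof}

\noindent\textbf{Lemma \ref{select}}.
\begin{proof}
By \post5, $\ex{\psi\lor\chi}=\ex\chi$. Postulate \post6 gives $\ex\psi\subseteq Cn(\ex\chi\cup\{\psi\})$, which proves (i). In (ii), the assumption gives $\til\psi\notin\ex\chi$, so $\ex\chi\subseteq\ex\psi$ by \post7.
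\end{proof}

\noindent\textbf{Lemma \ref{cycle}} (Cycles).
\begin{proof}
Take distinct unused atoms $q_1,\dots,q_r$. Let $\ell_j$ be whichever of $q_j,\til q_j$ belongs to $w_j$, and put $\theta=\ell_1\lor\dots\lor\ell_r$. Every $w_j$ contains $\theta$. Also $\theta\notin\Theta$, because a substitution for the $q_j$ turns $\theta$ into an equivalent of $\bot$ and fixes $B$. Hence the sentences $\psi_j=\theta\land\varphi_j$ and $\chi=\psi_1\lor\dots\lor\psi_r$ are appropriate. By Lemma \ref{select},
\[w_j\in S(\psi_j)\subseteq S(\varphi_j)\quad\text{for all } j.\]
If a member of $S(\chi)$ contains $\psi_j$, then Lemma \ref{select}(ii) gives $w_j\in S(\chi)$, and $w_j$ contains $\psi_{j+1}$. Some member of $S(\chi)$ does contain some $\psi_j$. Going round the cycle, we get $w_j\in S(\chi)$ for all $j$. Lemma \ref{select}(i) now gives $w_j\in S(\psi_{j+1})\subseteq S(\varphi_{j+1})$.
\end{proof}

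\noindent\textbf{Theorem \ref{five}}.
\begin{proof}
Put $\varphi_1=x_1\land e_2$ and $\varphi_2=x_2\land e_1$. By Lemma \ref{support}(iii), the only model supporting $\varphi_i$ is $\{c_i,x_1,x_2,e_1,e_2\}$. By \post E, every member of $S(\varphi_i)$ has this trace. So $S(\varphi_1)$ and $S(\varphi_2)$ are disjoint, although all their members contain both observations.

Assume \post6 and take $w\in S(\varphi_1\lor\varphi_2)$. It contains some $\varphi_i$, so $w\in S(\varphi_i)$ by Lemma \ref{select}(i). It therefore contains the other observation too, and belongs to both sets, a contradiction.

Assume \post7 instead. Lemma \ref{select}(ii) puts the non-empty set $S(\varphi_1\land\varphi_2)$ inside both sets, again a contradiction.
\end{proof}

\noindent\textbf{Lemma \ref{rank}}.
\begin{proof}
Postulates \post1--\post5 are immediate. Let $\delta\in\ex\varphi$. A best completion for $\varphi\lor\psi$ either lacks $\varphi$ or is best for $\varphi$. In both cases it contains $\varphi\to\delta$, which proves \post6. If $\til\varphi\notin\ex{\varphi\lor\psi}$, some best completion for $\varphi\lor\psi$ contains $\varphi$. By transitivity, every best completion for $\varphi$ is then best for $\varphi\lor\psi$, which proves \post7.
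\end{proof}

\noindent\textbf{Theorem \ref{soft}}.
\begin{proof}
(i) By Lemma \ref{support}, $V$ is a model. It is the closure of the sources, so it supports every observation containing no source. These are therefore exactly the explainable observations. Rank the completions with trace $V$ first and all others second.

(ii) Let $m$ be the trace of $w$ and put $\psi=m\setminus C$. Then $\varphi\subseteq\psi$, and $\psi$ is an explainable observation true in $w$. By Lemma \ref{select}(i), $w\in S(\psi)$. By \post E, $m$ supports $\psi$. Thus $\varphi\subseteq\psi\subseteq\cl(m\setminus\psi)=\cl(C)$.

(iii) By (ii), every member of $S(\varphi)$ contains all the $c_i$. Since $n\geq2$, the sentences $c_j\to\neg c_i$ put all the $\neg c_i$ in it as well.
\end{proof}

\noindent\textbf{Theorem \ref{criterion}} (Existence criterion).
\begin{proof}
Clearly (ii) implies (i).

(Postulates $\Rightarrow$ criterion.) Assume (i). For each $\varphi\in X$ choose $w_\varphi\in S(\varphi)$. Draw an arrow from $\varphi$ to $\psi\in X$ when $\psi\in w_\varphi$. Since $X$ is finite, some strongly connected component has no arrow leaving it. Take $\varphi$ in that component. Each arrow from $\varphi$ lies on a cycle, so Lemma \ref{cycle} gives $w_\varphi\in S(\psi)$ for every $\psi\in X\cap w_\varphi$. By \post E and Lemma \ref{support}, the trace of $w_\varphi$ supports all these observations. It also includes $\varphi$.

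(Criterion $\Rightarrow$ construction.) Start with the set $X$ of all explainable observations. Choose a model as in (iii), delete from $X$ every observation it includes, and repeat until $X$ is empty. This produces distinct models $m_1,\dots,m_r$. Every explainable observation is included in one of them and is supported by the first that includes it. Rank completions by the position of their trace in this list, with all remaining completions tied last. By Lemma \ref{support}(ii), the best completions for an explainable observation share an independent hypothesis. So \post E holds.

There are at most $2^{|V|}$ models and observations, so the procedure takes exponential time. If it stops with $X$ non-empty, then (iii) fails. Otherwise it produces the ranking.
\end{proof}

\noindent\textbf{Corollary \ref{sharp}}.
\begin{proof}
A model that is the closure of a set of sources supports every explainable observation it includes. List these models first in a ranking by traces. It remains to see that each relevant observation $\varphi$ lies in one of them. With no exclusions, use $V$. With no consecutive implications, use the closure of the sources in a model supporting $\varphi$. For a single atom, use the closure of one source that leads to it.
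\end{proof}

\noindent\textbf{Lemma \ref{sim}} (Simulation).
\begin{proof}
I use Lemma \ref{support}(iii) throughout. In particular, if $m$ supports $\varphi$, each atom of $\varphi$ is the consequent of an implication whose antecedent is in $m$.

(i) The causes and premise seals of $\iota$ lie outside the observation and generate $m_\iota$. The key of the head of $\iota$ meets these conditions.

(ii) Let $m$ support $\varphi$. By (N5), the causes in $m$ belong to one rule and occupy distinct positions. Since the sets $R_k$ are non-empty, they extend to the causes of an instance $\iota$. If there are none, take any instance. The observation $\varphi$ contains no cause, and each of its letters and seals is implied directly by a cause in $m$. Since $E\subseteq m_\iota$, we get $\varphi\subseteq m_\iota$. By (N2), the only seal that $\varphi$ can contain is that of the head layer.

(iii) Let the head of $\iota$ have level $i$. By (i), $\varphi$ contains a premise seal $x_\mu$, where $\mu$ has level $i+1$. Let $v'$ be the premise of $\iota$ in layer $\mu$, and let $\iota'$ be an instance given by (ii) for $\varphi$. Its head layer must be $\mu$. So $\varphi$ contains no other seal, and its letters lie in layer $\mu$ or at level $i+2$. But $m_\iota$ has letters only at levels $i$ and $i+1$, and its letters in layer $\mu$ are those of $K(v')$. Hence $\varphi\subseteq K(v')$.

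(iv) Let $v=(\lambda,u)$. Each letter $y[\lambda,k,u_k]$ is implied by a cause in $m$ at position $k$. By (N5), the causes in $m$ are therefore exactly those of one instance $\iota$. One of them implies $x_\lambda$, so its head layer is $\lambda$. By (N1), its head is $v$.

Let $v'$ be a premise of $\iota$, in layer $\mu$. The mark $e_\mu$ belongs to $K(v)$, and no cause in $m$ implies it directly. Hence $x_\mu\in m$. Together with (N1) and $E\subseteq m$, this gives $K(v')\subseteq m$. No cause in $m$ implies $x_\mu$, so $m$ does not support $K(v')$.
\end{proof}

\noindent\textbf{Lemma \ref{descent}}.
\begin{proof}
(i) By \post E, the trace of each member of $S(K(v))$ supports $K(v)$. Lemma \ref{sim}(iv) then gives a selected instance with head $v$. A cycle $v_1,\dots,v_r$ would give completions $w_j\in S(K(v_j))$ whose traces include $K(v_{j+1})$ without supporting it. By Lemma \ref{cycle}, $w_j\in S(K(v_{j+1}))$, contradicting \post E.

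(ii) I verify condition (iii) of Theorem \ref{criterion}. Let $h(v)$ be the least height of a derivation of $v$. For an instance, let $h(\iota)$ be one more than the largest height of its premises, or $1$ if it has none. Thus every node $v$ is the head of an instance $\iota$ with $h(\iota)=h(v)$.

Given $X$, use Lemma \ref{sim}(ii) to choose $\iota$ such that $m_\iota$ includes a member of $X$, with $h(\iota)$ least. Suppose that $m_\iota$ includes some $\varphi\in X$ without supporting it. By Lemma \ref{sim}(iii), $\varphi\subseteq K(v')$ for a premise $v'$. Take $\iota'$ with head $v'$ and $h(\iota')=h(v')<h(\iota)$. Then $\varphi\subseteq m_{\iota'}$, contradicting minimality.
\end{proof}

\noindent\textbf{Theorem \ref{exp}}.
\begin{proof}
The upper bound is in Theorem \ref{criterion}. For the lower bounds, take a machine for $A$ as in Theorem \ref{cks}, which on input $z$ stays within $n-1$ cells. Write a configuration $C$ as a string of length $n-1$, with a pair (state, symbol) in the scanned cell. Its \emph{value} is $1$ if the machine accepts from it and $0$ otherwise. Let $C_0$ be the initial configuration. The alphabet $\Gamma$ consists of the tape symbols, the pairs, two flags $0,1$ and a new symbol $\#$. Put $s=\#^n$ and $v^*=((0,1),s)$.

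\emph{Machine rules.} For every head layer and flag $f$, include rules whose instances have head string $fC$ and the following premise strings, where $C_1,C_2$ are the successors of $C$:
\begin{description}
\item (a) none, if $C$ halts with value $f$;
\item (b) $fC_1$ alone, or $fC_2$ alone, if $C$ is existential and $f=1$, or universal and $f=0$;
\item (c) both $fC_1$ and $fC_2$, if $C$ is universal and $f=1$, or existential and $f=0$.
\end{description}
Omit instances with a move leaving the tape. Polynomially many rules suffice. Indeed, fix the flag, scanned position, state, scanned symbol and, in (b), the move. The entries at the flag and at the scanned cell are then fixed. At any other cell, the head string has an arbitrary tape symbol $a$. The corresponding entry of a premise is $(q,a)$ if its move enters that cell in state $q$, and $a$ otherwise. These conditions are position by position, as the definition of a rule requires.

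By induction on the finite computation tree, for $C$ reachable from $C_0$ and any layer $\lambda$,
\begin{equation}\label{value}
(\lambda,fC)\text{ is derivable by machine rules}\iff C\text{ has value }f.
\end{equation}

\emph{Reset rules.} For every head layer, include the rule of arity one with $R_k=\Gamma\times\{\#\}$ for all $k$. It derives any node of level $i$ from $((i+1,1),s)$. In particular, every node is the head of an instance.

\emph{Start rules.} The rule $\rho_f$ has a single instance, with head $v^*$ and premise $((1,1),fC_0)$. For part (i) include only $\rho_1$. For part (ii) include both $\rho_0$ and $\rho_1$. Both networks can be built in polynomial time.

Let $g$ be the value of $C_0$. If $\rho_g$ is present, then $v^*$ is derivable by \eqref{value}. Resets then derive all nodes of levels $2$, $1$ and $0$, in that order. By Lemma \ref{descent}(ii), an explanatory operation exists.

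Conversely, take any explanatory operation and any selected instance $\iota$ with head $v^*$. I claim that $\iota$ is the instance of $\rho_g$. Choose one selected instance for each node, using $\iota$ for $v^*$, and follow the arrows to premises starting from $v^*$. If a node so reached uses a reset, we reach some $((i,1),s)$. For $i\neq0$, the only instance with that head is a reset, so at most two further steps return to $v^*$. This cycle contradicts Lemma \ref{descent}(i). Hence $\iota$ belongs to a start rule $\rho_f$, and all other nodes reached use machine rules. The graph is finite and acyclic, so it gives a derivation of $((1,1),fC_0)$ by machine rules. By \eqref{value}, $f=g$, as claimed.

With only $\rho_1$ present, an explanatory operation therefore exists exactly when $z\in A$. This proves (i).

With both start rules present, one always exists. Let $\varphi_z=K(v^*)$, and let $p_z$ be the cause of $\rho_1$ at position $1$. By the claim and Lemma \ref{sim}(iv), the causes in every member of $S(\varphi_z)$ are exactly those of $\rho_g$. So $p_z\in\ex{\varphi_z}$ if and only if $g=1$.

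Finally, Lemma \ref{sim}(i)--(ii) gives a polynomial test for explainability. For each rule, check that the observation has no cause, no seal other than that of the head layer, and no letter outside the layers of the rule. Then look at each position $k$ for a tuple of $R_k$ matching all its letters at that position. If this succeeds, the conjunction of the causes and premise seals of the resulting instance is an independent hypothesis.
\end{proof}

\noindent\textbf{Corollary \ref{time}}.
\begin{proof}
By the time hierarchy theorem, some $A\in\EXP$ is not decidable in time $2^{O(|z|)}$. The input $(B_z,\varphi_z,p_z)$ has size $O(|z|^k)$ for some $k$. Take $\varepsilon=1/k$ and apply Theorem \ref{exp}(ii).
\end{proof}

\noindent\textbf{Corollary \ref{cautious}}.
\begin{proof}
By Lemma \ref{support}(iii), a model of $B$ supports the same observations over $B$ as over $B^\neg$. Given a cautious operation, repeat the argument from postulates to criterion in Theorem \ref{criterion}, for a set $X$ of observations explainable over $B$. Choose each $w_\varphi$ without a pair $p,\neg p$. Its trace then satisfies the exclusions of $B$, so the criterion holds for $B$.

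Conversely, take the list $m_1,\dots,m_r$ produced for $B$ in that theorem. The completions $\widehat{m_j}$ include $B^\neg$ and contain no pair $p,\neg p$. Rank them first, in that order, and tie all other completions last. The resulting operation is cautious.
\end{proof}

\noindent\textbf{Theorem \ref{hyp}}.
\begin{proof}
Let $T$ be a computable tree with root $o$. Take $n=1$ and $\Gamma=T\cup\{\star\}$. For every head layer, include a rule of arity zero with head string $\star$, and a rule of arity one with
\[R_1=\{(\tau,\tau')\in T\times T:\ \tau'\text{ is a child of }\tau,\text{ or }\tau'=o\}.\]
Call the instances with $\tau'=o$ \emph{resets}. The resulting network is decidable, uniformly in $T$.

Its belief set in \CPL{} is also decidable. Given a sentence, the closure $U$ of its atoms in $V$ is finite and computable. The restrictions of models to $U$ are exactly the subsets of $U$ satisfying the finitely many axioms over $U$. A truth table therefore settles membership.

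\emph{Every explanatory operation computes a branch.} An instance with head $v$ and cause $c$ is selected exactly when $\til c\notin\ex{K(v)}$. Using the operation as an oracle, start from $((0,1),o)$, search for a selected instance with the current head, move to its premise, and repeat. All strings visited lie in $T$. By Lemma \ref{descent}(i), each search succeeds and no node is repeated. So the string $o$ is visited only finitely often. After its last visit, every step passes to a child, and these steps form an infinite branch.

\emph{A branch gives an explanatory ranking.} Let $o=\tau_0,\tau_1,\dots$ be a branch. Put $v_r=((r\bmod3,1),\tau_r)$, and let $\iota_r$ be the instance with head $v_r$ and premise $v_{r+1}$. For $i\in\mathbb{Z}_3$, let $l_i$ be the model $E\cup\{x_{(i,1)},x_{(i+1,1)}\}$. Order the completions of $\Theta$ linearly in five successive groups, where a model $m$ stands for the single completion $\widehat m$:
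\begin{description}
\item (1) the models $m_\iota$ of the six instances of arity zero;
\item (2) $l_0,l_1,l_2$;
\item (3) $\dots,m_{\iota_2},m_{\iota_1},m_{\iota_0}$, in this order;
\item (4) the remaining $m_\iota$, in four well-ordered blocks: resets with head at level $2$, then at level $1$, then at level $0$, then all other instances;
\item (5) all remaining completions, well-ordered.
\end{description}

Only group (3) is not well-ordered. The model $m_{\iota_r}$ consists of $l_{r\bmod3}$, one cause and two letters, and each cause or letter occurs in at most two of these models. A sentence has finitely many atoms. So if it holds in infinitely many members of group (3), it holds in a member of group (2). It follows that every appropriate sentence has a first completion, and the order is a ranking.

Each $m_\iota$ with a premise is preceded by a model including the key of that premise. In group (3) this holds by construction. The premise of the first block of group (4) is $v_0$, the head of $\iota_0$. The premises of the second and third blocks are heads in the preceding block. Those of the last block are heads of resets.

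Now let $\varphi$ be an explainable observation. By Lemma \ref{sim}(ii), its first completion is not in group (5), and $\varphi$ contains at most one seal. If $\varphi\subseteq l_i$, then $\varphi\subseteq E\cup\{x_\lambda\}$ for some $\lambda$, so $\varphi$ already holds in group (1). Its first completion is therefore some $\widehat{m_\iota}$. If $m_\iota$ did not support $\varphi$, Lemma \ref{sim}(iii) would place $\varphi$ in the key of a premise, and hence in an earlier model. So $m_\iota$ supports $\varphi$, and \post E follows from Lemma \ref{support}.

Thus an explanatory operation exists exactly when $T$ has an infinite branch, and every such operation computes one. Theorem \ref{kleene} gives the required network and $\Sigma^1_1$-hardness. For membership in $\Sigma^1_1$, regard an operation as a set of pairs of sentences. All the postulates are arithmetical conditions on that set and on the index of the network.
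\end{proof}

\end{appendices}

\end{document}
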